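# A short proof of the duality between optimal discriminating designs and Chebyshev approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs for discriminating between several regression models are studied. Braess and Dette [*Ann. Statist.* **41** (2013) 897–922] identified the maximum of the $T_p$-criterion with the squared error of a best vector-valued Chebyshev approximation. They deduced this result from an equivalence theorem. We obtain both theorems from one elementary inequality, without directional derivatives, sequences of minimizers or a minimax theorem. An example shows that the original statement requires a proviso if the parameter set is not compact. The proof covers every instance in which that statement is true.

## 1. Introduction

When several functions $\eta$ are candidates for the mean in a regression model
$$Y=\eta(x,\theta)+\varepsilon, \tag{1.1}$$
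the experiment should be planned so that the data can tell them apart. The $T$-criterion of Atkinson and Fedorov (1975a, 1975b) judges a design by the least squares error that remains when one model is fitted to another. Dette and Titoff (2009) related its maximization to uniform approximation in the case of two models. The main theoretical result of Braess and Dette (2013), their Theorem 3.2, extends this relation to the $T_p$-criterion, which combines any number of pairwise comparisons.

In both papers the difficult half of the duality is supplied by an equivalence theorem, for whose proof the reader is referred to Atkinson and Fedorov. The usual route to that theorem is the directional derivative of a minimum function, as in Danskin (1966) [see Dette, Melas and Guchenko (2015) or Mogalle et al. (2022) for accounts in the design context]. The convex–concave minimax theorem is not available, since the least squares error need not be convex in the parameter. The minimax theorem of Ricceri (2016) does without convexity, but it would require a unique least squares fit for every design.

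The shortest earlier argument known to us comes from the classical proof of the minimax theorem for strictly convex kernels [see Karlin (1959), Chapter 1, or Ekeland and Temam (1976), Chapter VI]. In the present setting it runs as follows. One moves a mass $\alpha$ from the optimal design to a point $x$, fits the models for each $\alpha$, and bounds the error of each fit at $x$. One then extracts a convergent sequence of fitted parameters as $\alpha\to0$, identifies its limit by a second estimate, and passes to the limit in the first.

In the present paper we keep the idea of moving mass to $x$, but we specify the amount in advance. The family of perturbed problems, their solutions and the convergence argument are then no longer needed. What remains is one design and the inequality (3.3) below. Two older ideas are related to it. Kneser (1952) passed from the maximum of two affine functions to a convex combination of them. The Finsler–Debreu lemma [see Debreu (1952)] makes a quadratic form positive by adding a large multiple of a nonnegative one. Our contribution is the explicit inequality and its use in the design problem.

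Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4 is needed only for noncompact parameter sets. Compactness is assumed by Dette, Melas and Guchenko (2015) and by Mogalle et al. (2022), but it is not listed by Braess and Dette (2013). We show that their theorem is false if nothing takes its place, and that the substitute used here is the weakest possible.

## 2. Preliminaries

A *design* is a finitely supported probability measure on a compact set $\mathcal X$, and $\delta_x$ denotes the design concentrated at $x$. The competing models $\eta_1,\dots,\eta_k$ are continuous in $x$, and the parameter of $\eta_j$ ranges over a subset $\Theta^{(j)}$ of a Euclidean space. Nonnegative weights $p_{i,j}$ $(i\ne j)$ with sum $1$ are given, and we put $\mathcal I=\{(i,j)\mid p_{i,j}>0\}$.

In the comparison $(i,j)\in\mathcal I$ the model $\eta_i$ has a fixed parameter $\rho_{(i)}$, while $\eta_j$ has a free parameter $\theta_{(i,j)}$. We write
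$$\theta=(\theta_{(i,j)})_{(i,j)\in\mathcal I}\in\Theta:=\prod_{(i,j)\in\mathcal I}\Theta^{(j)}$$
and introduce the vector-valued functions
$$\eta(x):=\bigl(\eta_i(x,\rho_{(i)})\bigr)_{(i,j)\in\mathcal I},\qquad \eta(x,\theta):=\bigl(\eta_j(x,\theta_{(i,j)})\bigr)_{(i,j)\in\mathcal I}.$$
For such functions let $|g(x)|^2:=\sum_{(i,j)\in\mathcal I}p_{i,j}\,g_{ij}(x)^2$ and $\|g\|:=\sup_{x\in\mathcal X}|g(x)|$. The squared error and its mean under a design $\xi$ are
$$\varphi(x,\theta):=|\eta(x)-\eta(x,\theta)|^2\ge0,\qquad \Delta(\theta,\xi):=\int_{\mathcal X}\varphi(x,\theta)\,d\xi(x). \tag{2.1}$$

A design is *$T_p$-optimal* if it maximizes
$$T(\xi):=\sum_{(i,j)\in\mathcal I}p_{i,j}\inf_{\theta_{(i,j)}\in\Theta^{(j)}}\int_{\mathcal X}\bigl[\eta_i(x,\rho_{(i)})-\eta_j(x,\theta_{(i,j)})\bigr]^2d\xi(x)=\inf_{\theta\in\Theta}\Delta(\theta,\xi). \tag{2.2}$$
The two expressions agree because each comparison has its own parameter. A mean does not exceed a supremum, and each $\delta_x$ is a design. Hence, for all $\xi$ and $\theta$,
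$$T(\xi)\le\sup_{\zeta}\Delta(\theta,\zeta)=\sup_{x\in\mathcal X}\varphi(x,\theta)=\|\eta-\eta(\cdot,\theta)\|^2, \tag{2.3}$$
where $\zeta$ runs through all designs.

## 3. Characterization of optimal designs

We make the following assumptions.

**(A1)** The models are continuous in their parameters.

**(A2)** The design $\xi^*$ is $T_p$-optimal, and $\Delta(\cdot,\xi^*)$ has exactly one minimizer $\theta^*\in\Theta$.

These are weaker than the assumptions of Braess and Dette (2013), who also require the models to be differentiable and $\theta^*$ to be an interior point. If $\Theta$ is compact, nothing else is needed. Compactness is used only through the following property, which then holds because a continuous function on a compact set has a minimum.

**(A3)** For each $x\in\mathcal X$ the function
$$h_x(\theta):=\max\{\Delta(\theta,\xi^*),\,\varphi(x,\theta)\} \tag{3.1}$$
attains its infimum on $\Theta$.

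**Theorem 3.1 (Equivalence theorem).** *Assume* (A1) *and* (A2). *Let $\Theta$ be compact or, more generally, let* (A3) *hold. Then*
$$\varphi(x,\theta^*)\le T(\xi^*)\qquad\text{for all }x\in\mathcal X, \tag{3.2}$$
*with equality on the support of $\xi^*$. Conversely, a design $\xi$ is $T_p$-optimal whenever some $\theta\in\Theta$ satisfies $\varphi(x,\theta)\le T(\xi)$ for all $x\in\mathcal X$.*

**Proof.** Fix $x\in\mathcal X$, and put $t:=T(\xi^*)$ and $c:=\inf_\Theta h_x$, so that $c\ge t\ge0$. For every $\theta\in\Theta$ we have
$$c\,\Delta(\theta,\xi^*)+(c-t)\,\varphi(x,\theta)\ \ge\ c^2. \tag{3.3}$$
Indeed, if $\Delta(\theta,\xi^*)\ge c$, the first term alone suffices. Otherwise $\varphi(x,\theta)\ge c$, and the left-hand side is at least $ct+(c-t)c=c^2$.

If $c>t$, we divide (3.3) by $2c-t$ and take the infimum over $\theta$. This gives
$$T\Bigl(\frac{c\,\xi^*+(c-t)\,\delta_x}{2c-t}\Bigr)\ \ge\ \frac{c^2}{2c-t}\ =\ t+\frac{(c-t)^2}{2c-t}\ >\ t, \tag{3.4}$$
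which contradicts the optimality of $\xi^*$. Thus $c=t$, and a minimizer $\theta$ of $h_x$ satisfies both $\Delta(\theta,\xi^*)\le t$ and $\varphi(x,\theta)\le t$. By (A2) the first inequality forces $\theta=\theta^*$, and the second is then (3.2).

The nonnegative function $t-\varphi(\cdot,\theta^*)$ has mean zero under $\xi^*$, so it vanishes at every support point. For the converse, (2.3) yields $T(\zeta)\le\sup_x\varphi(x,\theta)\le T(\xi)$ for every design $\zeta$. $\square$

The main result follows at once. It is Theorem 3.2 of Braess and Dette (2013), with the squares restored that are missing in their display (3.4).

**Theorem 3.2 (Duality theorem).** *Under the assumptions of Theorem 3.1,*
$$\sup_\xi T(\xi)=\inf_{\theta\in\Theta}\|\eta-\eta(\cdot,\theta)\|^2, \tag{3.5}$$
*or equivalently $\sup_\xi\inf_\theta\Delta(\theta,\xi)=\inf_\theta\sup_\xi\Delta(\theta,\xi)$. The parameter $\theta^*$ yields a best approximation,*
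$$\|\eta-\eta(\cdot,\theta^*)\|^2=\inf_{\theta\in\Theta}\|\eta-\eta(\cdot,\theta)\|^2=T(\xi^*), \tag{3.6}$$
*and $\xi^*$ is carried by the extreme points of its error,*
$$\operatorname{supp}(\xi^*)\subset\mathcal A:=\bigl\{x\in\mathcal X\ \big|\ |\eta(x)-\eta(x,\theta^*)|=\|\eta-\eta(\cdot,\theta^*)\|\bigr\}. \tag{3.7}$$

**Proof.** By (2.3) and (3.2),
$$T(\xi^*)\le\inf_{\theta\in\Theta}\|\eta-\eta(\cdot,\theta)\|^2\le\|\eta-\eta(\cdot,\theta^*)\|^2\le T(\xi^*).$$
This proves (3.5) and (3.6). The minimax form is (3.5) rewritten by means of (2.2) and (2.3). Finally, (3.7) is the statement that equality holds in (3.2) on the support of $\xi^*$. $\square$

## 4. Noncompact parameter sets

Part (a) of the next lemma verifies (A3) when parameters that escape from every compact subset of $\Theta$ cannot approach the optimal fit. Part (b) includes linear models with unrestricted parameters. Part (c) shows that (A3) excludes no case in which the conclusions of Theorem 3.2 are true.

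**Lemma 4.1.** *Assume* (A1) *and* (A2). *Each of the following conditions implies* (A3).

(a) *The set $L_\epsilon:=\{\theta\in\Theta\mid\Delta(\theta,\xi^*)\le T(\xi^*)+\epsilon\}$ is compact for some $\epsilon>0$.*

(b) *For every $(i,j)\in\mathcal I$, either $\Theta^{(j)}$ is compact, or $\eta_j$ is linear in its parameter and $\theta^*_{(i,j)}$ is an interior point of $\Theta^{(j)}$.*

(c) *The equalities* (3.6) *hold.*

**Proof.** Let $t=T(\xi^*)$.

(a) The identity $\inf_\Theta h_x=t$ was derived in the proof of Theorem 3.1 without (A3). Since $h_x>t+\epsilon$ outside $L_\epsilon$, the infimum may be taken over the compact set $L_\epsilon$, where it is attained.

(b) By (2.2) and (A2) we can write $\Delta(\theta,\xi^*)-t=\sum_{(i,j)\in\mathcal I}q_{ij}(\theta_{(i,j)})$, where each $q_{ij}$ is continuous, nonnegative and zero only at $\theta^*_{(i,j)}$. If $\Theta^{(j)}$ is compact, so is $\{q_{ij}\le\epsilon\}$. In the linear case $q_{ij}$ is a quadratic polynomial with a strict minimum at an interior point, so its Hessian is positive definite. For small $\epsilon$ the set $\{q_{ij}\le\epsilon\}$ is then a compact ellipsoid inside $\Theta^{(j)}$. Now $L_\epsilon$ is a closed subset of the product of these sets, and (a) applies.

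(c) In this case $h_x(\theta^*)=t\le h_x(\theta)$ for all $x$ and $\theta$. $\square$

The condition cannot be omitted, even for analytic models and an interior minimizer.

**Example 4.2.** Let $\mathcal X=[-1,1]$, $k=2$, $p_{1,2}=1$ and $\Theta=\mathbb R$. Take $\eta_1(x,\rho_{(1)})=0$ and
$$\eta_2(x,\theta)=2-u^2+ux,\qquad u=\frac{1-\theta^2}{1+\theta^2}\in(-1,1].$$
The choices $u=1$ and $u\to-1$ show that every design satisfies
$$T(\xi)\le\min_{\pm}\int(1\pm x)^2\,d\xi=1+\int x^2\,d\xi-2\Bigl|\int x\,d\xi\Bigr|\le2.$$
The value $2$ is possible only for $\xi^*=\frac12(\delta_{-1}+\delta_1)$. For this design
$$\Delta(\theta,\xi^*)=(2-u^2)^2+u^2=2+(1-u^2)(2-u^2).$$
Hence $\xi^*$ is the only optimal design, $T(\xi^*)=2$, and $\theta^*=0$ is the only minimizer. All assumptions listed by Braess and Dette (2013) are satisfied. However,
$$\|\eta-\eta(\cdot,\theta)\|^2=(2-u^2+|u|)^2\ge4\qquad\text{for all }\theta,$$
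so (3.5) fails. Since $\eta_2(x,\theta^*)=1+x$, we have $\mathcal A=\{1\}$, and (3.7) fails as well. The cause is a second best fit, $1-x$, which is reached only as $|\theta|\to\infty$.

If $u\in[-1,1]$ is taken as the parameter instead, then $\Theta$ is compact, there are two minimizers, and the gap is unchanged. Thus the uniqueness in (A2) cannot be omitted either.

## 5. Concluding remarks

The equivalence theorem and the duality theorem both rest on (3.3), and the only property of the squared error that enters this inequality is its nonnegativity. The same proof therefore applies to any finite nonnegative discrepancy $\varphi$ that satisfies (A2) and (A3), with $\sup_x\varphi(x,\theta)$ in place of the squared norm. An example is the Kullback–Leibler divergence used by López-Fidalgo, Tommasi and Trandafir (2007).

The optimality of $\xi^*$ played no part in the derivation of (3.4). If $t$ and $c$ are formed with an arbitrary design and $c>t$, then moving the mass $(c-t)/(2c-t)$ to the point $x$ raises the criterion by at least $(c-t)^2/(2c-t)$. The proof thus also gives an explicit ascent step that requires no smoothness of the models.
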